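# Envy Cycle Elimination Can Be Nearly Pareto Optimal at a Nearly Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The envy cycle elimination (ECE) algorithm returns an allocation that is envy-free up to one good (EF1), however it picks the next good and its recipient. We ask how efficient these choices can make the outcome for $n$ agents with normalized additive utilities. Our main result gives, for every $\varepsilon\in(0,1]$, a heuristic whose output is Pareto optimal up to a factor $1+\varepsilon$ and has utilitarian welfare within a factor $O(\sqrt{n/\varepsilon}\,\log n)$ of the optimum. The result is existential, and we do not bound the running time. For fixed $\varepsilon$, the loss is within a logarithmic factor of the loss forced by EF1 alone. If each agent's distinct values for goods differ by a factor greater than $1+\varepsilon$, the output is exactly Pareto optimal. In contrast, combining EF1 with fractional Pareto optimality costs a factor $\Theta(n)$. We also characterize the Pareto optimal allocations that ECE can return, and give a polynomial-time heuristic whose utilitarian and egalitarian losses are both $O(n)$.

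## 1 Introduction

An allocation of indivisible goods should be both fair and efficient. The usual fairness requirement is *envy-freeness up to one good (EF1)*. Efficiency is usually judged in two ways. *Pareto optimality (PO)* asks that no reallocation help one agent without hurting another. The *price of fairness* compares the total utility with the largest possible total utility.

Each criterion is well understood on its own. For additive utilities, EF1 and PO can be achieved together, either by maximizing Nash welfare (Caragiannis et al., 2019) or through a market equilibrium (Barman et al., 2018). The price of EF1 is $\Theta(\sqrt n)$ (Barman et al., 2020; Bei et al., 2021). However, maximum Nash welfare has price $\Theta(n)$ (Bei et al., 2021), and the algorithm attaining $O(\sqrt n)$ comes with no Pareto guarantee. Barman et al. (2020, Section 5) asked for the price of EF1 together with PO, and together with its fractional strengthening, fPO.

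Celine and Suksompong (2026) approached efficiency through the *envy cycle elimination (ECE)* algorithm of Lipton et al. (2004). They showed that a greedy rule for the choices left open by ECE lowers its worst-case utilitarian loss from $n^2$ to $\Theta(n)$. They also exhibited a welfare-maximizing EF1 allocation that no execution of ECE returns. We therefore ask which Pareto optimal allocations ECE can reach, and whether one execution can do well under both efficiency criteria.

### 1.1 Our results

Utilities are normalized and additive unless stated otherwise. Table 1 summarizes the bounds.

In Section 3, we show that a PO allocation can be returned by ECE if and only if it is *strongly* EF1, meaning that the same good can be removed from a bundle for all agents who envy it. In particular, ECE can return every maximum Nash welfare allocation in which all utilities are positive.

Section 4 contains our main result. For every $\varepsilon\in(0,1]$, every instance has a strongly EF1 allocation whose welfare is within a factor $O(\sqrt{n/\varepsilon}\,\log n)$ of the optimum, and which is PO once certain values that differ by a factor of at most $1+\varepsilon$ are treated as ties. This yields an ECE heuristic whose output is $(1+\varepsilon)$-PO. The output is exactly PO when there are no such near-ties. This covers utilities reported to a fixed number of significant digits, with no limit on their range or on the number of distinct values.

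The proof uses an ascending auction in which budgets shrink over time. Budgets prevent agents from outbidding others for goods that matter to the welfare. Shrinking them ensures that an agent cannot later afford a good that was withheld from her, unless it is nearly tied with a good she owns. A potential argument shows that few agents exhaust their budgets.

In Section 5, we show that the price of EF1 and fPO is $\Theta(n)$, even without near-ties. This settles the fPO question of Barman et al. (2020) for normalized utilities.

In Section 6, we give a polynomial-time heuristic whose strong utilitarian and egalitarian prices are both at most $6n$, even for subadditive utilities. Celine and Suksompong asked whether a heuristic can improve both prices when $n\ge3$.

Our main result has three limitations. It does not give exact PO on all instances, it leaves a logarithmic gap, and it has no running-time bound.

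| Requirement | Instances | Utilitarian price |
|---|---|---|
| EF1 (known) | all | $\Theta(\sqrt n)$ |
| ECE and $(1+\varepsilon)$-PO | all | $O(\sqrt{n/\varepsilon}\,\log n)$ |
| ECE and PO | $\varepsilon$-separated | $O(\sqrt{n/\varepsilon}\,\log n)$ |
| EF1 and fPO; ECE and fPO | all, or $\varepsilon$-separated | $\Theta(n)$ |
| Best heuristic with finite strong egalitarian price | all | $\Theta(n)$ |

*Table 1: Summary of results.*

### 1.2 Further related work

Our auction builds on the price-based approach to EF1 of Barman et al. (2018) and uses small bid increments, as in Bertsekas (1988) and Garg and Kapoor (2006). Withholding goods instead of raising their prices is in the spirit of Drèze (1975). We certify Pareto optimality by the standard first-welfare-theorem argument for unequal budgets (see, e.g., Budish, 2011). The new ingredients are the shrinking budgets and their analysis.

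Pareto optimality is sensitive to the model. It can be incompatible with EF1 for submodular utilities (Mackenzie and Suzuki, 2026), and with envy-freeness up to any good for positive additive utilities (Mahabadi et al., 2026).

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has a nonnegative additive utility function $u_i$ with $u_i(M)=1$. A *partial allocation* $A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is an *allocation* if the bundles cover $M$. We write $\mathrm{UW}(A)=\sum_i u_i(A_i)$ and $\mathrm{EW}(A)=\min_i u_i(A_i)$, and denote their maxima by $\mathrm{MUW}$ and $\mathrm{MEW}$. Let $H_n=\sum_{k=1}^n 1/k$.

Agent $i$ *envies* $j$ if $u_i(A_i)<u_i(A_j)$. An allocation is *EF1* if each such envy disappears after some good is removed from $A_j$. It is *strongly EF1* (Conitzer et al., 2019) if each nonempty $A_j$ contains a good $t_j$ such that
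$$u_i(A_i)\ge u_i(A_j\setminus\{t_j\})\quad\text{for all } i.$$
We call $t_j$ the *top* and $C_j=A_j\setminus\{t_j\}$ the *base* of the bundle. An empty bundle has an empty base.

For $\alpha\ge1$, an allocation $A$ is *$\alpha$-PO* if no allocation $Y$ satisfies $u_i(Y_i)\ge\alpha u_i(A_i)$ for all $i$ with at least one strict inequality. PO means $1$-PO. An allocation is *fPO* if it remains PO when $Y$ may divide goods fractionally.

An instance is *$\varepsilon$-separated* if $u_i(g)>u_i(h)$ implies $u_i(g)>(1+\varepsilon)u_i(h)$ for all agents $i$ and goods $g,h$. For example, utilities with $b$ significant decimal digits before normalization are $10^{-b}$-separated.

We use the version of ECE in Celine and Suksompong (2026). Each round gives an unallocated good to an unenvied agent. Then, as long as there is an envy cycle, each agent on such a cycle takes the bundle of the next agent. No agent's utility ever decreases. Hence the output is strongly EF1, with the last good added to each bundle as its top.

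A *heuristic* chooses the good and the agent in each round. Its *strong utilitarian price* is the supremum of $\mathrm{MUW}/\mathrm{UW}(A)$ over all instances and all possible outputs $A$. Its *strong egalitarian price* is defined analogously, with $0/0=1$. The *price of a property* uses instead the best allocation with that property in each instance.

## 3 Pareto optimal ECE allocations

**Theorem 3.1.** *A PO allocation can be returned by ECE if and only if it is strongly EF1. In that case it can be returned without eliminating any cycle.*

The proof uses the following lemma, which we also need in Section 4.

**Lemma 3.2.** *Let $A$ be strongly EF1 with bases $C_i$. Suppose that no partial allocation $(S_i)_{i\in N}$ with $S_i\subseteq C_i$ for all $i$ has an envy cycle. Then some heuristic gives every agent $i$ utility at least $u_i(A_i)$. If $A$ has no envy cycle, the heuristic returns $A$ and no cycle arises.*

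*Proof.* Call $i$ *finished* once all goods of $A_i$ have been allocated. We maintain two invariants: each unfinished agent $i$ holds a subset of $C_i$, and each finished agent $i$ has utility at least $u_i(A_i)$.

By strong EF1, no finished agent envies an unfinished one. By assumption, there is no envy cycle among the unfinished agents. So while goods remain, some unfinished agent $i$ is unenvied. Give her a remaining good of $A_i$, saving $t_i$ for last.

The same two facts show that any resulting cycle consists of finished agents only. Eliminating it therefore preserves the invariants. The first cycle to arise, if there is one, is an envy cycle of $A$. ∎

*Proof of Theorem 3.1.* Every ECE output is strongly EF1. Conversely, let $A$ be PO and strongly EF1. If sets $S_i\subseteq A_i$ formed an envy cycle, passing just these sets along the cycle would be a Pareto improvement of $A$, by additivity. This also covers the case $S_i=A_i$, so Lemma 3.2 returns $A$. ∎

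**Corollary 3.3.** *If $A$ maximizes $\prod_i u_i(A_i)$ and this product is positive, then ECE can return $A$.*

*Proof.* The allocation is PO. Strong EF1 follows from the usual transfer argument (Caragiannis et al., 2019; Conitzer et al., 2019). Let $t_j$ be $j$'s most valuable good in $A_j$. Moving $g\in C_j$ to another agent $i$ cannot increase the product, so
$$u_i(g)\,u_j(C_j)\le u_i(g)\,u_j(A_j\setminus\{g\})\le u_i(A_i)\,u_j(g).$$
If $u_j(C_j)>0$, summing over $g\in C_j$ gives $u_i(C_j)\le u_i(A_i)$. Otherwise, PO gives $u_i(C_j)=0$. ∎

## 4 Auction heuristic

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$. For every instance with normalized additive utilities $u$, there are an allocation $A$ that is strongly EF1 under $u$, and additive utilities $u'$, such that:*

*(a) $\mathrm{MUW}\le 17H_n\sqrt{n/\varepsilon}\cdot\mathrm{UW}(A)$, with welfare measured under $u$.*

*(b) $A$ is PO under $u'$.*

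*(c) For all $i$ and $g$, either $u'_i(g)=u_i(g)$, or $g\notin A_i$ and some $h\in A_i$ satisfies*
$$u'_i(g)=u_i(h)<u_i(g)\le(1+\varepsilon)u_i(h).$$

**Corollary 4.2.** *For every $\varepsilon\in(0,1]$, some ECE heuristic has strong utilitarian price at most $17H_n\sqrt{n/\varepsilon}$ and always returns a $(1+\varepsilon)$-PO allocation. On $\varepsilon$-separated instances, its output is PO.*

### 4.1 The auction

Set $\gamma=(1+\varepsilon)^{1/3}$ and $F=7/\varepsilon$. Note that $\gamma-1\ge\ln\gamma\ge\varepsilon/5$.

The auction has two parameters, $R>0$ and $\Lambda\in\{\gamma,\gamma^2,\dots\}\cup\{\infty\}$. Put $B=F+1+R$. Choose an integer $J\ge1$ so that $W=\gamma^J$ satisfies $Wu_i(g)\ge2$ whenever $u_i(g)>0$, and $W>\Lambda$ if $\Lambda$ is finite. For a positive integer $q$, let $\delta=\gamma^{1/q}-1<1$. We will let $q\to\infty$.

The auction maintains an allocation $A$, additive prices $p$, weights $w_i$, and budgets $\beta_i$. Write $v_i=w_iu_i$. Agent $i$ is *hungry* if $p(A_i)<1$. A good $g$ is a *bargain* for her if $v_i(g)>p(g)+\delta$. Each agent has one of three types: *early*, *bounded*, or *released*.

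**Algorithm 1 (Auction with shrinking budgets).** Initially, every agent is early, with $w_i=1$ and $\beta_i=\infty$. Each good $g$ has price $\max_i u_i(g)$ and belongs to an agent attaining this maximum. While some hungry agent $i$ can make one of the following moves, she makes the first that applies.

1. **Buy.** If $i$ has a bargain, select one, $g$, that minimizes $(p(g)-2)/u_i(g)$ if she is released, and $p(g)$ otherwise. If $p(A_i)+p(g)+\delta\le\beta_i$, give $g$ to $i$ and increase $p(g)$ by $\delta$. She may already own $g$.

2. **Raise.** If $w_i<W$, record her *spending* $p(A_i)$. Multiply $w_i$ and the prices of her goods by $1+\delta$. Then update her type and budget as follows.
   - When $w_i$ reaches $\Lambda$, she becomes bounded, with $\beta_i=B$.
   - Her subsequent raises as a bounded agent are grouped into *phases* of $q$ raises. At the end of a phase, decrease $\beta_i$ by $e+1/J$, where $e$ is the least spending recorded in that phase.
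   - If this makes $\beta_i<F$, she becomes released, with $\beta_i=\infty$ from then on.

There are at most $nqJ$ raises. Prices never decrease, and the price of a good never exceeds its owner's value $v_i(g)\le W$. Each purchase adds $\delta$ to a price, so the auction terminates.

**Lemma 4.3.** *There are an allocation $A$ with tops $t_i$ and bases $C_i$, prices $p\ge0$, weights $w_i\in[1,W]$, and types such that the following hold for every agent $i$.*

1. *$p(C_i)\le1$. Moreover, $p(A_i)\ge1$ or $w_i=W$.*
2. *$p(g)\le v_i(g)$ for all $g\in A_i$.*
3. *$p(g)\ge\min\{v_i(g),F-1\}$ for all $g$.*
4. *If $i$ is early, then $w_i\le\Lambda$ and $p(g)\ge v_i(g)$ for all $g$. Otherwise, $p(g)\ge\Lambda u_i(g)$ for all $g$.*
5. *If $i$ is bounded, then $p(A_i)\le B$, and $v_i(g)\le\gamma^2p(g)$ whenever $p(g)\le p(A_i)$.*
6. *Suppose that $p(t_i)>2$ and $v_i(g)>p(g)$. If $i$ is bounded, then $p(g)\ge p(t_i)$. If $i$ is released, then*
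$$\frac{p(g)-2}{u_i(g)}\ge\frac{p(t_i)-2}{u_i(t_i)}.$$

*At most $20n/(\varepsilon R)$ agents are released. If $\Lambda=\infty$, all agents are early.*

*Proof.* Run the auction for each $q$, and let $t_i$ be a most expensive good in $i$'s final bundle. Pass to a subsequence of $q\to\infty$ along which the allocation, tops and types are constant, and the prices, weights and finite budgets converge. We show that the limit has the stated properties.

*Properties 1 and 2.* A hungry agent spends less than $1$. After any move of hers, deleting a suitable good from her bundle therefore leaves price at most $1+\delta$. This also holds initially, and other agents' moves can only remove goods from her bundle. At termination, every hungry agent has weight $W$. This gives property 1. Property 2 holds initially and is preserved by both moves.

*Properties 3 and 4.* An agent raises only when she cannot buy. Thus, just before a raise with spending $e$ and budget $\beta$, every good $g$ satisfies
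$$v_i(g)\le p(g)+\delta\qquad\text{or}\qquad p(g)>\beta-e-\delta. \tag{1}$$
If $\beta=\infty$, the first alternative holds.

Apply (1) to $i$'s last raise, using $e<1$ and $\beta\ge F$. In the limit, this gives property 3, as well as property 4 for early agents. If she never raises, both follow from the initial prices. For an agent who is not early, apply (1) to the raise that brought her weight to $\Lambda$. Her budget was then infinite, so $p(g)\ge\Lambda u_i(g)$ in the limit.

*Property 5.* A bounded agent always satisfies $p(A_i)\le\beta_i\le B$. Purchases respect her budget, and after a raise she spends less than $2<F$.

Suppose she has completed a phase. In her last completed phase, consider a raise with the least spending $e$. Her budget at that time was $\beta_i+e+1/J$, where $\beta_i$ is her final budget. Her weight has since grown by a factor of at most $\gamma^2$. By (1), at termination every good satisfies
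$$v_i(g)\le\gamma^2(p(g)+\delta)\qquad\text{or}\qquad p(g)>\beta_i+1/J-\delta.$$
If she has not completed a phase, the first alternative follows from the raise that brought her weight to $\Lambda$. Since $J$ does not depend on $q$, property 5 holds in the limit.

*Property 6.* For large $q$, the final price of $t_i$ exceeds $2$. Then $i$'s last move was to buy $t_i$: a raise leaves her spending below $2$, and she is not hungry while she holds so expensive a good. Her weight and type have not changed since that purchase.

If $v_i(g)>p(g)$ in the limit, then for large $q$ the good $g$ is a bargain for her at termination. It was therefore a bargain at the time of the purchase. She selected $t_i$, whose price was then $\delta$ below its final price, and the price of $g$ has not decreased since. The selection rule gives property 6 in the limit.

*Released agents.* Fix $q$, and consider
$$\Phi=\sum_{g\in M}\min\{p(g),2\}.$$
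This quantity never decreases, and at termination it is at most $n(3+\delta)\le4n$. A raise with spending $e$ increases it by exactly $\delta e$, since the affected prices stay below $2$. Hence a phase with least spending $e$ increases it by at least
$$q\delta e\ge e\ln\gamma\ge e\varepsilon/5.$$

An agent completes at most $J$ phases. If she is released, the least spendings of her phases therefore sum to more than $B-F-1=R$. Her raises thus contribute at least $\varepsilon R/5$ to $\Phi$, so at most $20n/(\varepsilon R)$ agents are released. ∎

We call an allocation given by Lemma 4.3 an *auction outcome*.

### 4.2 Fairness and efficiency

**Lemma 4.4.** *Every auction outcome is strongly EF1 and satisfies the hypothesis of Lemma 3.2.*

*Proof.* A good $g$ in a base has price at most $1<F-1$. By property 3, $v_i(g)\le p(g)$ for every agent $i$. By property 2, equality holds for its owner.

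If $p(A_i)\ge1$, then $v_i(C_j)\le p(C_j)\le1\le v_i(A_i)$ for every $j$. Otherwise $w_i=W$, and the choice of $W$ forces $u_i(g)=0$ for every good in a base. So $A$ is strongly EF1.

Finally, let $S_i\subseteq C_i$ and $S_j\subseteq C_j$. If $u_i(S_i)<u_i(S_j)$, then
$$p(S_i)=v_i(S_i)<v_i(S_j)\le p(S_j).$$
Prices increase strictly along envy edges, so there is no cycle. ∎

**Lemma 4.5.** *For every auction outcome, there are utilities $u'$ satisfying Theorem 4.1(b) and (c).*

*Proof.* For each $i$, we construct $u'_i$ satisfying (c) such that, for every $S\subseteq M$,
$$u'_i(S)\ge u'_i(A_i)\ \Longrightarrow\ p(S)\ge p(A_i), \tag{2}$$
where the second inequality is strict if the first is. This proves (b), since the bundles of a Pareto improvement would have total price greater than $p(M)$.

Fix $i$. Call a good $g$ *underpriced* if $v_i(g)>p(g)$, and *critical* if in addition $p(g)\le p(A_i)$.

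If there is no critical good, set $u'_i=u_i$. Then $v_i(A_i)=p(A_i)$, and $v_i(S)\le p(S)$ whenever $p(S)\le p(A_i)$. So (2) holds.

Now suppose there is a critical good. By property 4, agent $i$ is not early. By properties 3 and 1, her top $t=t_i$ has price at least $F-2>2$. Define
$$(a,\omega)=\begin{cases}(p(t),\,0)&\text{if $i$ is bounded,}\\[2pt] \bigl(2,\ (p(t)-2)/u_i(t)\bigr)&\text{if $i$ is released.}\end{cases}$$
Then $a\ge2$, $0\le\omega\le w_i$, and $p(t)=a+\omega u_i(t)$. Property 6 says that
$$p(g)\ge a+\omega u_i(g)\quad\text{for every underpriced } g. \tag{3}$$

We claim that $u_i(g)\le(1+\varepsilon)u_i(t)$ for every critical $g$. Note that $p(g)\le p(t)+1$.

- If $i$ is bounded, then $p(t)\ge F-2\ge5/\varepsilon$. Properties 5 and 2 give
$$v_i(g)\le\gamma^2(p(t)+1)\le\gamma^3p(t)\le(1+\varepsilon)v_i(t).$$
- If $i$ is released, (3) gives $\omega u_i(g)\le\omega u_i(t)+1$. The claim follows because $\omega u_i(t)\ge F-4\ge1/\varepsilon$.

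Set $u'_i(g)=\min\{u_i(g),u_i(t)\}$ for critical $g$, and leave all other values unchanged. No good of $C_i$ is underpriced, so the values of goods in $A_i$ are unchanged. Together with the claim, this gives (c).

To prove (2), it suffices to consider $S$ with $u'_i(S)\ge u'_i(A_i)$ and $p(S)\le p(A_i)$. All underpriced goods in $S$ are critical. Every other good in $S$ has $p(g)\ge w_iu'_i(g)\ge\omega u'_i(g)$. If $S$ contained two underpriced goods, (3) would give
$$p(S)\ge2a+\omega u'_i(S)\ge 2a+\omega u_i(t)=p(t)+a>p(A_i),$$
a contradiction.

So $S$ contains at most one underpriced good $g$, and for such a good
$$w_iu'_i(g)-p(g)\le(w_i-\omega)u_i(t)-a=v_i(t)-p(t).$$
The right-hand side is nonnegative. Whether or not $S$ contains such a good, we obtain
$$w_iu'_i(S)-p(S)\le v_i(t)-p(t)=w_iu'_i(A_i)-p(A_i).$$
This implies (2), including its strict form. ∎

### 4.3 Welfare

Let $r(g)=\max_i u_i(g)$, and list these numbers as $r_1\ge\dots\ge r_m$. Then $\mathrm{MUW}=\sum_k r_k$. We use one auction outcome to account for the terms with $k>n$, and another for the remaining terms.

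**Lemma 4.6.** *An auction outcome $A$ with $\Lambda=\infty$ is fPO and satisfies*
$$\mathrm{UW}(A)\ge1\qquad\text{and}\qquad\sum_{k>n}r_k\le\sqrt{n\cdot\mathrm{UW}(A)}.$$

*Proof.* All agents are early. By properties 2 and 4, each good goes to an agent maximizing $w_iu_i(g)$. So $A$ maximizes a positively weighted sum of utilities over fractional allocations, and is fPO. (This case recovers the existence theorem of Barman et al., 2018.)

If $\mathrm{UW}(A)<1$, give each agent $i$ the fraction $u_i(A_i)+(1-\mathrm{UW}(A))/n$ of every good. This makes everyone better off, contradicting fPO.

Assign each good that lies in a base to an agent who values it most, and let $Y_i$ be the set assigned to $i$. There are at most $n$ tops, so $\sum_i u_i(Y_i)\ge\sum_{k>n}r_k$.

If $w_i=W$, then $u_i(Y_i)=0$, as in Lemma 4.4. Otherwise $w_iu_i(A_i)\ge1$, so $u_i(Y_i)\le p(Y_i)/w_i\le p(Y_i)u_i(A_i)$. Since also $u_i(Y_i)\le1$, in both cases $u_i(Y_i)\le\sqrt{p(Y_i)u_i(A_i)}$. The bound now follows from the Cauchy–Schwarz inequality and $\sum_i p(Y_i)\le n$. ∎

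**Lemma 4.7.** *For every $k\le\min\{m,n\}$ with $r_k>0$, some auction outcome $A$ satisfies*
$$kr_k\le16\sqrt{n/\varepsilon}\cdot\sqrt{\mathrm{UW}(A)}.$$

*Proof.* Take $R=40n/(\varepsilon k)$. Then at most $k/2$ agents are released, and $kB\le48n/\varepsilon$. Choose $\Lambda$ so that $B<\Lambda r_k\le\gamma B$.

Let $\nu$ be the number of early agents. An early agent has $w_i\le\Lambda<W$, so properties 1 and 2 give her utility at least $1/\Lambda$. Hence $\mathrm{UW}(A)\ge\nu/\Lambda$.

Consider $k$ goods with $r(g)\ge r_k$. By normalization, at most $\nu/r_k$ of them are worth $r_k$ or more to an early agent. Each remaining one is worth at least $r_k$ to an agent who is not early, so by property 4 its price is at least $\Lambda r_k>B$. By properties 1 and 5, it is the top of an early or released agent. Therefore
$$k\le\frac{\nu}{r_k}+\nu+\frac k2.$$
As $r_k\le1$, this gives $\nu\ge kr_k/4$. Using $\gamma<4/3$, we conclude that
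$$\mathrm{UW}(A)\ge\frac{kr_k}{4\Lambda}\ge\frac{(kr_k)^2}{4\gamma kB}\ge\frac{\varepsilon(kr_k)^2}{256n}.\qquad∎$$

*Proof of Theorem 4.1.* Choose $k\le\min\{m,n\}$ maximizing $s=kr_k$. Of the two outcomes in Lemmas 4.6 and 4.7, let $A$ be the one with larger welfare, and call this welfare $U$. Then $U\ge1$. Since $r_j\le s/j$ for all $j\le\min\{m,n\}$,
$$\mathrm{MUW}\le sH_n+\sum_{j>n}r_j\le\bigl(16H_n\sqrt{n/\varepsilon}+\sqrt n\bigr)\sqrt U\le17H_n\sqrt{n/\varepsilon}\cdot U.$$
This proves (a). Lemmas 4.4 and 4.5 give the remaining claims. ∎

*Proof of Corollary 4.2.* For each instance, fix the allocation $A$ just constructed. By Lemmas 4.4 and 3.2, some heuristic returns an allocation $A^*$ with $u_i(A^*_i)\ge u_i(A_i)$ for all $i$. This gives the price bound.

Suppose $u_i(Y_i)\ge(1+\varepsilon)u_i(A^*_i)$ for all $i$, with one inequality strict. By (c), $u'_i(Y_i)\ge u'_i(A_i)$ for all $i$, with one inequality strict. This contradicts (b), so $A^*$ is $(1+\varepsilon)$-PO.

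On an $\varepsilon$-separated instance, (c) forces $u'=u$. Then $A$ is PO and has no envy cycle, so $A^*=A$. ∎

## 5 Fractional Pareto optimality

Corollary 4.2 cannot be strengthened from PO to fPO, even on separated instances.

**Theorem 5.1.** *The utilitarian price of EF1 and fPO is $\Theta(n)$, as is that of ECE and fPO. The lower bound holds on $1$-separated instances.*

*Proof.* The allocation of Lemma 4.6 is fPO and has welfare at least $1$. ECE can return it by Lemma 4.4 and Theorem 3.1. Since $\mathrm{MUW}\le n$, both prices are at most $n$.

For the lower bound, let $n\ge4$, $k=\lfloor n/2\rfloor-1$ and $L=4n$. There are goods $z,g_1,\dots,g_k$ and $n+1$ *small* goods. Before normalization, the utilities are as follows.

- Every agent values each small good at $1$.
- Each agent $i\le k$ values $g_i$ at $L$, and the other goods that are not small at $0$.
- Each agent $i>k$ values $z$ at $L^3$ and each $g_j$ at $L^2$.

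Let $A$ be EF1 and fPO. Some bundle contains two small goods, so EF1 gives every agent positive utility. There are at least $k+2$ agents $j>k$ and only $k+1$ goods that are not small. Hence some such agent $j$ holds a small good.

Suppose that an agent $i\le k$ holds $g_i$. She could trade a $1/L$ fraction of it for $j$'s small good. This leaves $i$ indifferent and benefits $j$, contradicting fPO.

So the first $k$ agents have total normalized utility at most $(n+1)/L\le1/2$. The other agents are identical and have total utility at most $1$. On the other hand, $\mathrm{MUW}\ge kL/(L+n+1)\ge2k/3$. The price is therefore at least $4k/9$. ∎

## 6 Matching heuristic

We now turn to polynomial-time heuristics, without requiring Pareto optimality. In this section, utilities may be normalized, monotone and subadditive, and are accessed by value queries.

Starting ECE from a matching is a known way to obtain a utilitarian guarantee (Barman et al., 2020) or an egalitarian one (Chaudhury et al., 2021). Our matching weights follow the latter work. We show that a single matching serves both purposes.

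**Theorem 6.1.** *For normalized monotone subadditive utilities, some polynomial-time heuristic has strong utilitarian and egalitarian prices both at most $6n$. Any heuristic with finite strong egalitarian price has strong utilitarian price at least $n-1$, even for additive utilities.*

*Proof.* Add worthless dummy goods so that $m\ge n$. The heuristic skips these when allocating. Let $T_i$ consist of $i$'s $n$ most valuable single goods, and set
$$y_i=\frac{u_i(M\setminus T_i)}{2n},\qquad x_i(g)=\max\{u_i(g),y_i\}.$$
A *selection* $\mu$ assigns distinct goods $\mu(i)\in T_i$ to the agents. One exists because $|T_i|=n$.

Suppose ECE begins by giving $\mu(i)$ to each $i$, and continues arbitrarily. In the output $A$, the set $M\setminus T_i$ is covered by $n$ bases and at most $n$ single goods outside $T_i$. Each of these is worth at most $u_i(A_i)$ to $i$. By subadditivity, $u_i(A_i)\ge x_i(\mu(i))$.

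Let $\tau=\max_\mu\min_i x_i(\mu(i))$. We claim that $\tau\ge\mathrm{MEW}/(3n)$. We may assume $\mathrm{MEW}>0$. Take an egalitarian optimum $X$, and give each agent $i$ her best good in $X_i$. Whenever she holds a good outside $T_i$, replace it with an unheld good of $T_i$. The resulting selection satisfies
$$u_i(X_i)\le n\,u_i(\mu(i))+2ny_i\le3n\,x_i(\mu(i)),$$
which proves the claim.

Let $\tau'=\min\{\tau,1/(6n)\}$ and $T'_i=\{g\in T_i:x_i(g)\ge\tau'\}$. Call a selection *admissible* if $\mu(i)\in T'_i$ for all $i$. The heuristic starts from an admissible selection maximizing $\sum_i x_i(\mu(i))$, which bipartite matching finds in polynomial time. Its egalitarian welfare is at least $\tau'\ge\mathrm{MEW}/(6n)$.

Since $\mathrm{MUW}\le n$, it remains to find an admissible selection with sum at least $1/6$. Subadditivity gives
$$1\le\sum_{g\in T_i}u_i(g)+2ny_i\le3\sum_{g\in T_i}x_i(g),$$
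so $\sum_{g\in T'_i}x_i(g)\ge1/3-n\tau'\ge1/6$. By continuity, with the sets $T'_i$ held fixed, we may assume that all $x_i(g)$ are positive.

Take an admissible $\mu$ maximizing $\prod_i x_i(\mu(i))$. Duality for the assignment problem with weights $\ln x_i(g)$ gives numbers $\pi(g)\ge1$, equal to $1$ on unselected goods, such that
$$\frac{x_i(g)}{\pi(g)}\le\frac{x_i(\mu(i))}{\pi(\mu(i))}\quad\text{for all } g\in T'_i.$$
Let $\Pi=\sum_i\pi(\mu(i))$. Any $n$ goods have total $\pi$-value at most $\Pi$, so
$$\frac16\le\sum_{g\in T'_i}x_i(g)\le\frac{x_i(\mu(i))\,\Pi}{\pi(\mu(i))}.$$
Multiplying by $\pi(\mu(i))/\Pi$ and summing over $i$ gives $\sum_i x_i(\mu(i))\ge1/6$.

For the lower bound, take $n$ goods and $0<\eta<1$. Let $u_n(g_n)=1$, and let $u_i(g_i)=\eta$ and $u_i(g_{i+1})=1-\eta$ for $i<n$. The only allocation with positive egalitarian welfare gives $g_i$ to each $i$. Its utilitarian welfare is $1+(n-1)\eta$, whereas $\mathrm{MUW}\ge(n-1)(1-\eta)$. Let $\eta\to0$. ∎

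## 7 Conclusion

For additive utilities, ECE can reach every strongly EF1 allocation on the Pareto frontier. For fixed $\varepsilon$, it can be steered to a $(1+\varepsilon)$-PO allocation at utilitarian price $O(\sqrt n\log n)$. On $\varepsilon$-separated instances this allocation is exactly PO, whereas fPO costs $\Theta(n)$.

The main remaining question is whether exact PO is compatible with EF1 at a sublinear price on all normalized additive instances. Our bound does not answer it, because it grows as $\varepsilon\to0$. It would also be interesting to remove the logarithmic factor, and to obtain the guarantee of Corollary 4.2 in polynomial time.
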